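\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A short proof of the sharp oracle inequality for improved model selection in a L\'evy regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sharp oracle inequality of Pchelintsev, Pchelintsev and Pergamenshchikov for selection among shrinkage estimates of a periodic signal in L\'evy noise. The cost function of these nonlinear estimates turns out to be the cost function of the linear estimates plus a nonrandom term. The linear problem is then settled by completing one square. The resulting inequality has a smaller remainder, and it requires four moments of the L\'evy measure instead of six. The robust oracle inequality, the improvement effect and the adaptive efficiency are also recovered.
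\end{abstract}

\noindent\textbf{Key words:} model selection, sharp oracle inequality, shrinkage, L\'evy process, robust risk.

\noindent\textbf{AMS Subject Classification:} primary 62G08; secondary 62G05.

\section{Introduction}

Suppose that, for an integer $n\ge1$, we observe the process
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t\,,\qquad 0\le t\le n\,,
\end{equation}
where $\xi$ is a L\'evy noise and $S\in\mathbf L_2[0,1]$ is a $1$-periodic signal to be estimated. A model selection procedure picks one estimate from a given family by minimizing a cost function. An oracle inequality bounds its risk by the least risk in the family, and is called sharp when the factor in front of that risk is close to one.

Such cost functions go back to Akaike \cite{Ak} and Mallows \cite{Ma}. For linear estimates, Li \cite{Li} proved the asymptotic optimality of Mallows' rule, and non-asymptotic bounds were obtained by Kneip \cite{Kn} and by Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}. The penalty used below comes from Galtchouk and Pergamenshchikov \cite{GP}. Konev and Pergamenshchikov \cite{KPa,KPb} carried it over to continuous time.

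Shrinkage estimates of James--Stein type \cite{JS} were brought into model selection by Fourdrinier and Pergamenshchikov \cite{FP}. For the model \eqref{model}, Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} built a procedure on the shrinkage rule of \cite{Pc}. Their main result, Theorem 4.1 of \cite{PPP}, is a sharp oracle inequality for this procedure. It was extended to semimartingale noise in \cite{PP} and to discrete data in \cite{PPo}. The nonlinearity of the estimates is regarded in this work as the obstacle to using the linear theory; see Remark 4.2 in \cite{PPP} and Remark 5.2 in \cite{PPo}. Accordingly, the proof in \cite{PPP} follows the shrinkage through the whole argument. It controls differences of pairs of estimates, three maximal statistics and several products of shrinkage and noise, and it needs a separate lemma on the penalty. The general inequalities of Bellec and Zhang \cite{BZ} for nonlinear estimates concern Gaussian noise and a different cost function.

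Our goal is to show that this obstacle can be removed. The shrinkage moves only those coefficients which the linear estimate fits exactly, and it moves them by a nonrandom distance $c_n(\lambda)$. By the theorem of Pythagoras,
\[
\text{cost of the shrinkage estimate}=\text{cost of the linear estimate}+c_n^2(\lambda)\,.
\]
So no product of shrinkage and noise has to be studied. We also shorten the linear argument of \cite{KPa}. After centering the cost function, we bound it from below for every weight vector by completing one square, and for the competing vector we just take its mean. No oracle inequality and no lemma of \cite{PPP} is used.

Two ingredients are borrowed. Comparing the fluctuation of the cost function with the risk of the same estimate is classical \cite{Li,CGPT}. Controlling the fluctuations by second moments summed over the family is the method of \cite{GP,KPa}. What we add is the identity above, which we have not seen used for this procedure, and the arrangement of the linear argument around a single square.

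Sections \ref{sec:noise} and \ref{sec:imp} describe the noise and the estimates. The oracle inequalities are stated in Section \ref{sec:sel}, and their consequence for efficiency in Section \ref{sec:eff}. Section \ref{sec:stc} computes the moments of the noise and Section \ref{sec:prf} proves the oracle inequalities. The entire proof of the main theorem consists of Sections \ref{sec:stc} and \ref{sec:main}. The complementary results are proved in the Appendix.

\section{Noise process model}\label{sec:noise}

The noise in \eqref{model} is
\[
\xi_t=\sigma_1w_t+\sigma_2z_t\,,\qquad
z_t=\int_0^t\int_{\mathbb R\setminus\{0\}}x\,(\mu-\widetilde\mu)(\dd s\,\dd x)\,.
\]
Here $w$ is a standard Brownian motion and $\mu$ is an independent Poisson measure with compensator $\widetilde\mu=\dd s\,\Pi(\dd x)$. The L\'evy measure $\Pi$ is fixed, may be infinite, and satisfies
\[
\int x^2\,\Pi(\dd x)=1\,,\qquad \Pi_4=\int x^4\,\Pi(\dd x)<\infty\,.
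\]
Let $\cQ_n$ be the family of the laws $Q$ of $\xi$ for which
\[
0<\underline\sigma_n\le\sigma_1^2\qquad\text{and}\qquad
\sigma=\sigma_1^2+\sigma_2^2\le\overline\sigma_n\,.
\]
We call a sequence \emph{subpolynomial} if it is $o(n^\epsilon)$ for every $\epsilon>0$. In asymptotic statements $\overline\sigma_n$ and $1/\underline\sigma_n$ are assumed subpolynomial. With $\|\cdot\|$ denoting the norm of $\mathbf L_2[0,1]$, the quadratic and robust risks of an estimate $\wh S$ are
\[
\cR_Q(\wh S,S)=\E\,\|\wh S-S\|^2\,,\qquad
\cR_n^*(\wh S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wh S,S)\,,
\]
where $\E=\E_{Q,S}$. The Euclidean norm of a vector or sequence is written $|\cdot|$.

\section{Improved estimation}\label{sec:imp}

We recall the estimates of \cite{PPP}. Fix an orthonormal basis $(\phi_j)_{j\ge1}$ of $\mathbf L_2[0,1]$, continued periodically.

\medskip\noindent
$\mathbf B_1)$ \emph{There is $\overline\phi_n<\infty$ such that $|\phi_j(t)|\le\overline\phi_n$ for all $t$ and all $j\le n$.}

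\medskip\noindent
The standard example is the trigonometric basis $\Tr_1=1$, $\Tr_{2l}(t)=\sqrt2\cos(2\pi lt)$, $\Tr_{2l+1}(t)=\sqrt2\sin(2\pi lt)$. The coefficients $\theta_j=\int_0^1S\phi_j\,\dd t$ are estimated, for $j\le n$, by
\begin{equation}\label{coef}
\wh\theta_j=\frac1n\int_0^n\phi_j\,\dd y=\theta_j+\ve_j\,,\qquad
\ve_j=\frac1n\int_0^n\phi_j\,\dd\xi\,.
\end{equation}
Let $\Lambda\subset[0,1]^n$ be a finite set of weight vectors, and put
\[
L(\lambda)=\sum_{j=1}^n\lambda_j\,,\qquad
|\Lambda|_n=\max_{\lambda\in\Lambda}L(\lambda)\,,\qquad
\nu_n=\operatorname{card}\Lambda\,.
\]

\noindent
$\mathbf B_2)$ \emph{Each $\lambda\in\Lambda$ comes with an integer $d=d(\lambda)$, $0\le d\le n$, such that $\lambda_j=1$ for $j\le d$.}

\medskip\noindent
Take a positive subpolynomial sequence $r_n\to\infty$ and set
\[
c_n(\lambda)=\frac{(d-1)_+\,\underline\sigma_n}{n\bigl(r_n+\sqrt{d\,\overline\sigma_n/n}\bigr)}\,,\qquad
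c_n^*=n\max_{\lambda\in\Lambda}c_n^2(\lambda)\,.
\]
For $d\ge1$ the vector $X=(\wh\theta_j)_{j\le d}$ is a.s.\ nonzero, because $\sigma_1\ne0$. The shrunken coefficients are
\[
\theta^*_{\lambda,j}=\Bigl(1-\frac{c_n(\lambda)}{|X|}\Bigr)\wh\theta_j\quad(j\le d)\,,\qquad
\theta^*_{\lambda,j}=\wh\theta_j\quad(d<j\le n)\,.
\]
The linear and the improved estimates are
\[
\wh S_\lambda=\sum_{j=1}^n\lambda_j\wh\theta_j\phi_j\,,\qquad
S^*_\lambda=\sum_{j=1}^n\lambda_j\theta^*_{\lambda,j}\phi_j\,.
\]
By construction,
\begin{equation}\label{dist}
\|S^*_\lambda-\wh S_\lambda\|^2=\sum_{j\le d}(\theta^*_{\lambda,j}-\wh\theta_j)^2=c_n^2(\lambda)\le\frac{c_n^*}{n}\,.
\end{equation}
The reason for shrinking is the following result, which is Theorem 3.2 of \cite{PPP}. The oracle inequalities do not depend on it.

\begin{theorem}\label{th:imp}
If $Q\in\cQ_n$, $\lambda\in\Lambda$ and $\|S\|\le r_n$, then
\[
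\cR_Q(S^*_\lambda,S)\le\cR_Q(\wh S_\lambda,S)-c_n^2(\lambda)\,.
\]
\end{theorem}

\begin{remark}
The proof in \cite{PPP} treats $(\ve_j)_{j\le d}$ as a centered Gaussian vector given the jumps. Its conditional mean is in fact its jump part. The proof in the Appendix shows that the resulting extra term has the favourable sign.
\end{remark}

\section{Model selection}\label{sec:sel}

Given an estimate $\wh\sigma_n$ of $\sigma$ and a number $\delta>0$, the cost function of \cite{PPP} is
\begin{equation}\label{cost}
J_n(\lambda)=\sum_{j=1}^n\lambda_j^2(\theta^*_{\lambda,j})^2
-2\sum_{j=1}^n\lambda_j\Bigl(\theta^*_{\lambda,j}\wh\theta_j-\frac{\wh\sigma_n}{n}\Bigr)
+\delta\,\frac{\wh\sigma_n|\lambda|^2}{n}\,.
\end{equation}
The procedure is $S^*=S^*_{\lambda^*}$, where $\lambda^*$ is any measurable minimizer of $J_n$ on $\Lambda$. Put
\[
\kappa_n=3+\overline\phi_n^{\,2}\,\Pi_4\,.
\]
The main theorem reads as follows.

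\begin{theorem}\label{th:main}
Assume $\mathbf B_1)$ and $\mathbf B_2)$. For all $n\ge1$, $0<\delta<1/2$, $Q\in\cQ_n$, $S\in\mathbf L_2[0,1]$ and every estimate $\wh\sigma_n$,
\begin{equation}\label{oracle}
\begin{split}
\cR_Q(S^*,S)\le{}&\frac{(1+\delta)^3}{1-\delta}\min_{\lambda\in\Lambda}\cR_Q(S^*_\lambda,S)\\
&+\frac{3\kappa_n\sigma\nu_n+10c_n^*}{n\delta}
+\frac{8|\Lambda|_n\,\E|\wh\sigma_n-\sigma|}{n}\,.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Theorem 4.1 of \cite{PPP} gives the upper bound
\[
\frac{1+5\delta}{1-\delta}\min_{\lambda\in\Lambda}\cR_Q(S^*_\lambda,S)
+\check{\mathbf l}\,\frac{\Psi_{Q,n}}{n\delta}
+\frac{12|\Lambda|_n\,\E|\wh\sigma_n-\sigma|}{n}
\]
with $\Psi_{Q,n}=(1+\overline\phi_n^{\,4})(1+\sigma)(1+c_n^*)\nu_n$. The constant $\check{\mathbf l}$ produced there depends on $\Pi_4$. Inequality \eqref{oracle} implies this bound term by term with $\check{\mathbf l}=10+3\Pi_4$, since
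\[
(1+\delta)^3\le1+5\delta\,,\qquad
\overline\phi_n^{\,2}\le1+\overline\phi_n^{\,4}\,,\qquad
\sigma+c_n^*\le(1+\sigma)(1+c_n^*)\,.
\]
In \eqref{oracle} the price $c_n^*$ of shrinkage is no longer multiplied by the number $\nu_n$ of estimates.
\end{remark}

For the robust risk we use the variance estimate of \cite{KPa,PPP},
\begin{equation}\label{sighat}
\wh\sigma_n=\sum_{\sqrt n<j\le n}\Bigl(\frac1n\int_0^n\Tr_j\,\dd y\Bigr)^2 .
\end{equation}

\begin{proposition}\label{pr:var}
If $S$ has a continuous derivative $\dot S$ and $n\ge2$, then
\[
\sqrt n\;\E|\wh\sigma_n-\sigma|\le8\|\dot S\|^2+\sigma\bigl(2+\sqrt{2+2\Pi_4}\bigr)\,.
\]
\end{proposition}

\noindent
$\mathbf C_1)$ \emph{The sequence $\overline\phi_n$ is subpolynomial.}

\noindent
$\mathbf C_2)$ \emph{The sequences $\nu_n$ and $|\Lambda|_n/\sqrt n$ are subpolynomial.}

\medskip\noindent
Under these two further conditions we obtain Theorem 4.3 of \cite{PPP}.

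\begin{theorem}\label{th:rob}
Assume $\mathbf B_1)$, $\mathbf B_2)$, $\mathbf C_1)$, $\mathbf C_2)$, and let $\wh\sigma_n$ be given by \eqref{sighat}. There is a subpolynomial sequence $B_n$ such that, for all $n\ge2$, $0<\delta<1/2$ and all continuously differentiable $S$,
\begin{equation}\label{robust}
\cR_n^*(S^*,S)\le\frac{(1+\delta)^3}{1-\delta}\min_{\lambda\in\Lambda}\cR_n^*(S^*_\lambda,S)
+\frac{B_n(1+\|\dot S\|^2)}{n\delta}\,.
\end{equation}
\end{theorem}

\section{Asymptotic efficiency}\label{sec:eff}

Let $W_{k,r}$ be the set of $k$ times differentiable $1$-periodic functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$. Put $v_n=n/\overline\sigma_n$ and
\[
\tau_k=\frac{(k+1)(2k+1)}{\pi^{2k}k}\,,\qquad
l_k(r)=\frac{k}{k+1}\,(\tau_kr)^{1/(2k+1)}\,.
\]
The number $l_k(r)$ is the Pinsker constant \cite{Pi}.

We use the trigonometric basis and the weights of \cite{GP,PPP}. Let $k_n\to\infty$ and $\rho_n\to0$, with $k_n$ and $1/\rho_n$ subpolynomial. For integers $1\le\beta\le k_n$ and $1\le i\le\rho_n^{-2}$ set $\omega=(\tau_\beta\, i\rho_nv_n)^{1/(2\beta+1)}$, $d=\lfloor\omega/\ln(n+1)\rfloor$ and
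\[
\lambda_j=1\quad(j\le d)\,,\qquad
\lambda_j=\bigl(1-(j/\omega)^\beta\bigr)_+\quad(j>d)\,.
\]
Let $\Lambda$ consist of these vectors. Theorems \ref{th:imp} and \ref{th:rob}, together with Pinsker's lower bound, give the efficiency result of \cite{PPP}.

\begin{corollary}\label{co:eff}
Let $\wh\sigma_n$ be given by \eqref{sighat}, and let $\delta=\delta_n\to0$ with $1/\delta_n$ subpolynomial. For every integer $k\ge1$ and every $r>0$, as $n\to\infty$,
\[
\sup_{S\in W_{k,r}}\cR_n^*(S^*,S)\;\sim\;
\inf_{\wh S}\sup_{S\in W_{k,r}}\cR_n^*(\wh S,S)\;\sim\;
l_k(r)\,v_n^{-2k/(2k+1)}\,,
\]
where the infimum is over all estimates.
\end{corollary}

\section{Moments of the L\'evy integrals}\label{sec:stc}

From now on $s=\sigma/n$. The next proposition contains everything that the main proof needs about the noise. Its counterpart in \cite{PPP} is derived from It\^o's formula and maximal inequalities. We read it off the characteristic function.

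\begin{proposition}\label{pr:mom}
The variables $\ve_j$ in \eqref{coef} are centered, and for every $u\in\mathbb R^n$
\begin{equation}\label{mom}
\E\Bigl(\sum_{j=1}^nu_j\ve_j\Bigr)^2=s|u|^2\,,\qquad
\E\Bigl(\sum_{j=1}^nu_j(\ve_j^2-s)\Bigr)^2\le(\kappa_n-1)s^2|u|^2\,.
\end{equation}
\end{proposition}

\begin{proof}
For a bounded Borel function $f$, the L\'evy--Khintchine formula (see \cite{CT}) gives $\E\exp(ia\int_0^nf\,\dd\xi)=\exp\int_0^n\psi(af(t))\,\dd t$, where
\[
\psi(a)=-\frac{\sigma_1^2a^2}{2}+\int\bigl(e^{ia\sigma_2x}-1-ia\sigma_2x\bigr)\Pi(\dd x)\,.
\]
Since $\Pi_4<\infty$, we may differentiate four times at $a=0$. Thus $\int_0^nf\,\dd\xi$ has mean zero, variance $\sigma\int_0^nf^2\,\dd t$ and fourth cumulant $\sigma_2^4\Pi_4\int_0^nf^4\,\dd t$. The choice $f=n^{-1}\sum u_j\phi_j$ gives the equality in \eqref{mom}, and also
\[
\E\Bigl(\sum u_j\ve_j\Bigr)^4=3s^2|u|^4+\frac{\sigma_2^4\Pi_4}{n^3}\int_0^1\Bigl(\sum u_j\phi_j\Bigr)^4\dd t\,.
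\]
Comparing the coefficients of $u_i^2u_j^2$, we get
\[
\operatorname{Cov}(\ve_i^2,\ve_j^2)=2s^2\,\mathbf 1_{\{i=j\}}+\frac{\sigma_2^4\Pi_4}{n^3}\int_0^1\phi_i^2\phi_j^2\,\dd t\,.
\]
The last term lies between $0$ and $s^2\Pi_4\overline\phi_n^{\,2}/n$. As $(\sum|u_j|)^2\le n|u|^2$, the inequality in \eqref{mom} follows.
\end{proof}

\section{Proofs}\label{sec:prf}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

\emph{Step 1. Removing the shrinkage from the cost function.}
For $j>d$ we have $\theta^*_{\lambda,j}=\wh\theta_j$. For $j\le d$ we have $\lambda_j=1$ and
\[
(\theta^*_{\lambda,j})^2-2\theta^*_{\lambda,j}\wh\theta_j=-\wh\theta_j^{\,2}+(\theta^*_{\lambda,j}-\wh\theta_j)^2\,.
\]
Hence, by \eqref{dist} and \eqref{cost}, with $p(\lambda)=2L(\lambda)+\delta|\lambda|^2$,
\begin{equation}\label{pyth}
J_n(\lambda)=\sum_{j=1}^n(\lambda_j^2-2\lambda_j)\wh\theta_j^{\,2}+\frac{\wh\sigma_n}{n}\,p(\lambda)+c_n^2(\lambda)\,.
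\end{equation}
Drop the last term, replace $\wh\sigma_n$ by $\sigma$, and add a quantity independent of $\lambda$:
\[
K(\lambda)=\sum_{j=1}^n(\lambda_j^2-2\lambda_j)\wh\theta_j^{\,2}+s\,p(\lambda)+\|S\|^2+2\sum_{j=1}^n\theta_j\ve_j\,.
\]
On $\Lambda$ we have $0\le p\le(2+\delta)|\Lambda|_n$ and $0\le c_n^2\le c_n^*/n$. So $J_n(\lambda^*)\le J_n(\lambda)$ implies that, for every $\lambda\in\Lambda$,
\begin{equation}\label{near}
K(\lambda^*)\le K(\lambda)+\frac{c_n^*}{n}+D\,,\qquad
D=\frac{(2+\delta)|\Lambda|_n\,|\wh\sigma_n-\sigma|}{n}\,.
\end{equation}

\medskip\noindent
\emph{Step 2. Completing one square.}
Fix $\lambda\in\Lambda$. Put $\lambda_j=\ve_j=0$ for $j>n$, and $b_j=(\lambda_j-1)\theta_j$ for all $j\ge1$. The loss and the risk of the \emph{linear} estimate $\wh S_\lambda$ are
\[
\cE(\lambda)=\|\wh S_\lambda-S\|^2=\sum_{j\ge1}(b_j+\lambda_j\ve_j)^2\,,\qquad
R(\lambda)=|b|^2+s|\lambda|^2\,.
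\]
We also have $\cE(\lambda)=\sum\lambda_j^2\wh\theta_j^{\,2}-2\sum\lambda_j\wh\theta_j\theta_j+\|S\|^2$. Subtracting this from $K(\lambda)$ gives
\begin{equation}\label{K}
K(\lambda)=\cE(\lambda)+\delta s|\lambda|^2-2\sum b_j\ve_j-2\sum\lambda_j(\ve_j^2-s)\,.
\end{equation}
In particular,
\begin{equation}\label{mean}
\E K(\lambda)\le(1+\delta)R(\lambda)\,.
\end{equation}
Now split $\cE=(1-\delta)\cE+\delta\cE$ in \eqref{K}, and in the second part use the bound $\cE(\lambda)\ge|b|^2+2\sum\lambda_jb_j\ve_j$. This yields
\begin{equation}\label{square}
K(\lambda)-(1-\delta)\cE(\lambda)\;\ge\;\delta R(\lambda)-2Z(\lambda)\;\ge\;-\frac{Z^2(\lambda)}{\delta R(\lambda)}\,,
\end{equation}
where
\[
Z(\lambda)=\sum(1-\delta\lambda_j)b_j\ve_j+\sum\lambda_j(\ve_j^2-s)\,.
\]
(If $R(\lambda)=0$, then $Z(\lambda)=0$ and the ratio is read as zero.) By \eqref{mom} and the inequalities of Minkowski and Cauchy--Schwarz,
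\[
\E Z^2(\lambda)\le s\Bigl(|b|+\sqrt{\kappa_n-1}\,\sqrt s\,|\lambda|\Bigr)^2\le\kappa_n\,s\,R(\lambda)\,.
\]
Therefore $W=\sum_{\lambda\in\Lambda}Z^2(\lambda)/(\delta R(\lambda))$ satisfies $\E W\le\kappa_ns\nu_n/\delta$. Since \eqref{square} holds for all $\lambda$ simultaneously, $(1-\delta)\cE(\lambda^*)\le K(\lambda^*)+W$. Together with \eqref{near} and \eqref{mean}, this shows that for every $\lambda\in\Lambda$
\begin{equation}\label{lin}
(1-\delta)\,\E\,\cE(\lambda^*)\le(1+\delta)R(\lambda)+\frac{\kappa_n\sigma\nu_n}{n\delta}+\frac{c_n^*}{n}+\E D\,.
\end{equation}

\medskip\noindent
\emph{Step 3. Restoring the shrinkage.}
Apply \eqref{dist} and the inequality $\|f+h\|^2\le(1+\delta)(\|f\|^2+\|h\|^2/\delta)$, once at $\lambda^*$ and once at $\lambda$:
\[
\frac{\cR_Q(S^*,S)}{1+\delta}\le\E\,\cE(\lambda^*)+\frac{c_n^*}{n\delta}\,,\qquad
\frac{R(\lambda)}{1+\delta}\le\cR_Q(S^*_\lambda,S)+\frac{c_n^*}{n\delta}\,.
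\]
Combining these bounds with \eqref{lin}, we obtain
\[
\frac{1-\delta}{1+\delta}\,\cR_Q(S^*,S)\le(1+\delta)^2\cR_Q(S^*_\lambda,S)
+\frac{\kappa_n\sigma\nu_n+\bigl(1+(1+\delta)^2\bigr)c_n^*}{n\delta}+\E D\,.
\]
For $\delta<1/2$ we have $(1+\delta)/(1-\delta)<3$, $\;3(1+(1+\delta)^2)<10$ and $3(2+\delta)<8$. This proves \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{th:rob}}

Insert Proposition \ref{pr:var} into \eqref{oracle}, use $8\le4/\delta$, and take the supremum over $Q$. This gives \eqref{robust} with
\[
B_n=3\kappa_n\overline\sigma_n\nu_n+10c_n^*
+\frac{4|\Lambda|_n}{\sqrt n}\Bigl(8+\overline\sigma_n\bigl(2+\sqrt{2+2\Pi_4}\bigr)\Bigr)\,.
\]
Since $d(\lambda)\le|\Lambda|_n$, we have $c_n^*\le\overline\sigma_n^2|\Lambda|_n^2/(nr_n^2)$. So $B_n$ is subpolynomial by $\mathbf C_1)$ and $\mathbf C_2)$. \qed

\section{Conclusion}

The sharp oracle inequality for the improved procedure follows from the identity \eqref{pyth}, the square \eqref{square} and the moment bounds \eqref{mom}. The direction of the shrinkage plays no part. The proof of Theorem \ref{th:main} applies to any measurable change of the coefficients of weight one whose squared length is at most $c_n^*/n$. The L\'evy structure enters only through \eqref{mom}, so the theorem holds for every centered noise satisfying these two bounds.

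\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:imp}}

The Gaussian part of this argument follows \cite{Pc}. Write $c=c_n(\lambda)$. We may assume $d\ge2$, since otherwise $c=0$. Decompose $X=\vartheta+G+V$, where $\vartheta=(\theta_j)_{j\le d}$, the Brownian part $G$ has law $\mathcal N(0,\sigma_1^2I_d/n)$, and the jump part $V$ is centered and independent of $G$. Then
\[
\|S^*_\lambda-S\|^2-\|\wh S_\lambda-S\|^2=c^2-2c\,\langle G+V,X/|X|\rangle\,.
\]
By the Cauchy--Schwarz inequality, $\langle V,X/|X|\rangle\ge|X|-|\vartheta+G|$. The right side has nonnegative mean, by Jensen's inequality given $G$.

For $d\ge2$ the bounded field $x/|x|$ has locally integrable weak derivatives, and its divergence is $(d-1)/|x|$. Gaussian integration by parts \cite{St} given $V$, followed by Jensen's inequality, yields
\[
\E\langle G,X/|X|\rangle=\frac{(d-1)\sigma_1^2}{n}\,\E\frac1{|X|}
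\ge\frac{(d-1)\underline\sigma_n}{n\,\E|X|}\ge c\,,
\]
because $\E|X|\le r_n+\sqrt{d\,\overline\sigma_n/n}$. So the difference of the risks is at most $c^2-2c^2$. \qed

\subsection{Proof of Proposition \ref{pr:var}}

We argue as in \cite{KPa}, with the notation \eqref{coef} for the trigonometric basis. For $j\ge2$ the primitive $\int_0^t\Tr_j$ vanishes at $t=0$ and $t=1$, and is bounded in modulus by $\sqrt2/j$. Integration by parts gives $\theta_j^2\le2\|\dot S\|^2/j^2$. Hence, with all sums taken over $\sqrt n<j\le n$, we have $T=\sum\theta_j^2\le4\|\dot S\|^2/\sqrt n$. Moreover,
\[
\wh\sigma_n-\sigma=T+2\sum\theta_j\ve_j+\sum(\ve_j^2-s)-\lfloor\sqrt n\rfloor s\,.
\]
By \eqref{mom} with $\overline\phi_n^{\,2}=2$,
\[
\E|\wh\sigma_n-\sigma|\le T+2\sqrt{sT}+s\sqrt{(2+2\Pi_4)n}+s\sqrt n\,.
\]
It remains to use $2\sqrt{sT}\le T+s$. \qed

\subsection{Proof of Corollary \ref{co:eff}}

\emph{Upper bound.} This is the usual computation for Pinsker's weights \cite{Pi,KPb}. Condition $\mathbf C_2)$ holds, since $\nu_n\le k_n\rho_n^{-2}$ and, as $\tau_\beta\le1$, $|\Lambda|_n\le1+(v_n/\rho_n)^{1/3}$ for $n\ge2$. So the remainder in \eqref{robust} is $o(v_n^{-2k/(2k+1)})$ uniformly on $W_{k,r}$.

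For large $n$ the set $\Lambda$ contains the vector $\lambda$ with $\beta=k$ and $i=\lceil r/\rho_n\rceil$. For this vector $\omega^{2k+1}\sim\tau_krv_n$, $d\to\infty$ and $d=o(\omega)$. Every $S\in W_{k,r}$ satisfies $\sum a_j\theta_j^2\le r$, where
\[
a_j=\sum_{l=0}^k\bigl(2\pi\lfloor j/2\rfloor\bigr)^{2l}\sim(\pi j)^{2k}\,.
\]
Also $\|S\|\le r_n$ for large $n$, so Theorem \ref{th:imp} applies. Uniformly on $W_{k,r}$,
\begin{align*}
\cR_n^*(S^*_\lambda,S)&\le\sum_{j>d}(j/\omega)^{2k}\theta_j^2
+\frac1{v_n}\Bigl(d+\omega\int_0^1(1-x^k)^2\,\dd x\Bigr)\\
&\le(1+o(1))\Bigl(\frac{r}{(\pi\omega)^{2k}}+\frac{\omega}{v_n}\,\frac{2k^2}{(k+1)(2k+1)}\Bigr)
\sim\frac{k}{k+1}\,\frac{\omega}{v_n}\,.
\end{align*}
The last expression is equivalent to $l_k(r)v_n^{-2k/(2k+1)}$, and \eqref{robust} gives the upper bound.

\medskip\noindent
\emph{Lower bound.} We quote Pinsker's theorem \cite{Pi}. Suppose that one observes independent variables with laws $\mathcal N(\theta_j,1/v)$, $j\ge1$, and let $a_j\sim(\pi j)^{2k}$ be positive and nondecreasing. Then the minimax quadratic risk over the ellipsoid $\{\sum a_j\theta_j^2\le r\}$ is equivalent to $l_k(r)v^{-2k/(2k+1)}$ as $v\to\infty$.

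The family $\cQ_n$ contains the law with $\sigma_1^2=\overline\sigma_n$ and $\sigma_2=0$. Under this law the sequence $(\wh\theta_j)_{j\ge1}$, defined by \eqref{coef} for all $j$, is sufficient and has the above form with $v=v_n$. The set $W_{k,r}$ contains all trigonometric polynomials of the ellipsoid, so it is dense there. By Fatou's lemma applied to the Gaussian likelihood ratio, the risk of any estimate is lower semicontinuous in $S$. Its suprema over $W_{k,r}$ and over the ellipsoid therefore agree, and the lower bound follows. \qed

\end{document}
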